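# Does Permutation Equivariance Cost Time? Almost-Linear State Space Models on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) process a sequence in linear time, reach across its whole length, and respect its translation symmetry. On graphs these properties have come apart. Message passing is slow at long range, eigenvector convolutions are fast only at low rank, and scans and fast Laplacian solvers break symmetry. We prove that the three properties are compatible, up to a factor $n^{o(1)}$, on every graph. Any nonnegative linear recurrence of polynomially bounded gain, on a directed graph with $n$ nodes and $m$ edges, is computed to inverse-polynomial error by an exactly equivariant network with $(m+n)n^{o(1)}$ wires and depth $n^{o(1)}$. On an undirected graph, one such wiring gives the heat, PageRank and resistance kernels at all polynomial ranges. The proof uses the structure theory of approximate groups to show that a small amount of pooling removes almost all local symmetry. We also show that message passing, equivariant rewiring and global eigenvector channels, in any linear combination, need cost $n^{4/3-o(1)}$ on some 4-regular graphs.

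## 1 Introduction

Many graph tasks need information from distant nodes. Message passing moves it one edge per layer, and full attention moves it at quadratic cost. SSMs avoid both costs on sequences, but they do so by scanning, and a graph has no preferred order in which to scan.

Huang, Miao and Li (2024) asked for a graph SSM that is efficient, long-range and permutation equivariant. Their Graph State Space Convolution (GSSC) factors kernels such as the heat, PageRank and resistance kernels through $d$ Laplacian eigenvectors, at cost $O(nd)$ per channel. This is linear when $d$ is bounded. In general, however, a long-range kernel has polynomially many significant eigenvalues.

Fast Laplacian solvers apply these kernels in almost-linear time, by choosing some edges or nodes over indistinguishable others. Their output is nearly equivariant only because it is nearly correct. That guarantee disappears once the weights are trained or a nonlinearity is inserted. The question for an architecture is whether the *wiring itself* can be symmetric and still have almost-linear size. In this work:

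- We show that it can, for every graph and every group of symmetries (Theorem 3.1). The result covers directed recurrences, including the sequential scan, and a learnable class of spectral filters (Corollary 3.4).
- We identify the obstacle and remove it. Symmetry can force one long wire to have polynomially many copies at each node. After pooling over blocks of diameter $n^{o(1)}$, only $n^{o(1)}$ copies remain (Proposition 3.2).
- We prove unconditional lower bounds. Networks with only node-level and graph-level states, including GSSC with message passing, are polynomially more expensive (Theorem 3.5). For unrestricted filters, symmetry costs a nearly linear factor (Proposition 3.6).

## 2 Preliminaries

**Graph State Space Models.** Let $\mathcal V$ be a set of $n$ nodes and let $\bar A\in\mathbb R^{n\times n}$ be nonnegative, with $m$ nonzero entries. The recurrence $h=\bar Ah+x$ has the solution

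$$h=Rx,\qquad R=\sum_{j\ge0}\bar A^j,\tag{1}$$

when the series converges. On a directed path this is the scalar SSM $h_i=a_ih_{i-1}+x_i$. On a general graph, $R$ is the mask of Lahoti et al. (2025). For an undirected graph with normalized Laplacian $L$, the PageRank kernel $(I+\tau L)^{-1}$ is a multiple of such an $R$.

**Equivariant Networks.** A *network* is a finite directed acyclic graph of units joined by weighted wires, with one input unit and one output unit per node. Each non-input unit takes the weighted sum of its predecessors. *Size* counts wires, and *depth* is the length of the longest path.

Let $\Gamma$ be a group of permutations of $\mathcal V$. A network is *$\Gamma$-equivariant* if $\Gamma$ acts on its units, preserving wires and weights, and acts on inputs and outputs as it does on $\mathcal V$. Such a network remains exactly equivariant when weights are changed orbit by orbit, or when a pointwise nonlinearity is inserted. Sums and compositions of equivariant networks are equivariant, with $O(n)$ extra wires.

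**Notation.** "Invariant" means $\Gamma$-invariant, $\Gamma_u$ is the stabilizer of $u$, and $\mathbb E_g$ averages over $\Gamma$. We write $\|\cdot\|$ for the spectral norm, $M[x]=x^\top Mx$, and $\|M\|_U=\|U^{-1/2}MU^{-1/2}\|$ for $U\succ0$. Constants $C\ge1$ and $\delta\in(0,1)$ are arbitrary and fixed. "Large $n$" and implied constants depend only on them.

## 3 Equivariant State Space Networks

### 3.1 Generalizing the Parallel Scan to Graphs

**Theorem 3.1.** *Let $n$ be large and let $\Gamma$ be any permutation group on $\mathcal V$. Let $\bar A$ be nonnegative and invariant, with $m$ nonzero entries. Suppose that $R$ in Eq. 1 converges and has entries at most $n^C$. For every $\varepsilon\in(0,1/2)$, some $\Gamma$-equivariant network of size at most $(m+n)n^\delta\log(1/\varepsilon)$ and depth at most $n^\delta\log(1/\varepsilon)$ computes a matrix $\tilde R$ with $\|\tilde R-R\|\le\varepsilon$.*

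The parallel scan rests on the identity

$$(I-P)^{-1}=(I+P+\dots+P^{t-1})(I-P^t)^{-1}.\tag{2}$$

On a path, $P^t$ is as sparse as $P$. On a graph it can be dense, and fast solvers replace it by a sample of its edges. An equivariant network must keep or discard whole orbits of edges, and a single orbit may already be too large.

**An Example.** The graph $\mathrm{PX}(T,s)$ of Praeger and Xu (1989) has nodes $(i,\xi)$, where $i\in\mathbb Z_T$ and $\xi$ assigns bits to the window $\{i,\dots,i+s-1\}$. Nodes $(i,\xi)$ and $(i+1,\xi')$ are adjacent when they agree on the overlap. The graph is 4-regular, and bit flips and rotations act transitively on it. A wire between two disjoint windows has $2^s$ copies at every node. If we first pool the $2^s$ nodes of each window, one copy suffices.

The next result finds such a pooling for every group and every invariant metric.

**Proposition 3.2 (Pooling removes local symmetry).** *Let $n$ be large. Let a finite group $\Gamma$ act transitively by isometries on a metric space $\Omega$ with at most $n$ points, where infinite distances are allowed. There is an invariant partition of $\Omega$ into blocks of diameter at most $n^\delta$ with the following property. If $v\in\Omega$ and $F\le\Gamma$ has index at most $n$ and $\operatorname{diam}(Fv)\le1$, then $Fv$ meets at most $n^\delta$ blocks.*

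We use it with $F=\Gamma_u$. A node $u$ that wants to read $v$ must also read all of $\Gamma_uv$, and after pooling it reads only a few block averages.

To state the resulting replacement for edge sampling, fix an invariant vector $\mu$ with entries in $[1,n^C]$. Call $W$ *admissible* if it is nonnegative and invariant, with $W\mathbf 1\le\mu$ and $W^\top\mathbf 1\le\mu$. Put

$$U(W)=\operatorname{diag}(\mu)-\tfrac12(W+W^\top).$$

**Proposition 3.3 (Equivariant compression).** *Let $n$ be large and let $W$ be admissible with $U(W)\succeq n^{-C}I$. There is an admissible $W^\circ$ with*

$$U(W^\circ)\succeq\tfrac14U(W),\qquad \|W-W^\circ\|_{U(W)}\le n^\delta,$$

*such that $W^\circ$ and its transpose are computed by equivariant networks of depth at most two and size at most $n^{1+\delta}$.*

Here $W$ may be dense. The approximation is crude, but it is good enough to precondition an iteration. Theorem 3.1 follows by alternating Eq. 2 with Proposition 3.3 a bounded number of times. Every unit of the final network sits on a node or on a block of an invariant partition.

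### 3.2 Extensions and Discussions

**Learnable Filters.** Let $\sigma=n^{-C}$. Call $\phi$ *diffusive* if it is real on $[0,2]$, holomorphic near the half-plane $\operatorname{Re}z\ge-\sigma$, and bounded there by $1/\sigma$. For $\tau\le1/(2\sigma)$, the heat filter $e^{-\tau z}$ and the PageRank filter $(1+\tau z)^{-1}$ are diffusive. So is $z/(z+2\sigma)^2$. It gives the resistance kernel $L^+$ within $4\sigma/\lambda^2$, where $\lambda$ is the least positive eigenvalue of $L$.

**Corollary 3.4.** *Let $n$ be large. Every undirected graph with $m$ positively weighted edges and no isolated node has one network, equivariant under its automorphism group, of size at most $(m+n)n^\delta$ and depth at most $n^\delta$, with the following property. For every diffusive $\phi$, it computes $\phi(L)$ within $\sigma$ after $O(\log^2n)$ shared weights in its last layer are set. These weights do not depend on the graph.*

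**Relabeling the Graph.** Build the network for one representative of each isomorphism class, with $\Gamma$ its automorphism group, and transport it along isomorphisms. Two transports differ by an automorphism, so they compute the same map. The resulting layer satisfies $f(\pi\mathcal G,\pi x)=\pi f(\mathcal G,x)$ exactly, for every permutation $\pi$.

**Selection.** Input-dependent queries and keys need no new wiring, since

$$\Big(R\odot\sum_jq_jk_j^\top\Big)x=\sum_jq_j\odot R(k_j\odot x).$$

Changing $\bar A$ itself may change the wiring.

### 3.3 Lower Bounds

A *flat* network has node units, indexed by a node and a channel, together with $d$ global units. Inputs and outputs are node units. The weighted wires among node units must be invariant under the graph's automorphisms, but may have any length. Wires touching a global unit are unrestricted. The *cost* is $nd$ plus the number of wires among node units.

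This class contains linear message passing, equivariant rewiring, global virtual nodes and equivariant GSSC layers, stacked to any depth.

**Theorem 3.5.** *For infinitely many $n$, there are a 4-regular graph on $n$ nodes and a value $\tau\le n$ such that every flat network computing $(I+\tau L)^{-1}$ within $1/5$ has cost $\Omega(n^{4/3}/\log^{1/3}n)$.*

Thus states at scales between a node and the whole graph give a polynomial saving. The next result shows that Theorem 3.1 cannot come from a general method of symmetrizing fast linear algorithms.

**Proposition 3.6.** *On a cycle of odd prime length $n$, almost every spectral filter needs at least $n(n-1)/2$ wires in a rotation-equivariant network that computes it exactly.*

The fast Fourier transform computes all these filters in $O(n\log n)$ operations.

## 4 Related Works

**State Space Models for Graphs.** Wang et al. (2024) and Behrouz and Hashemi (2024) scan an ordering of the nodes. GSSC and spatio-spectral networks (Geisler et al., 2024) combine eigenvector channels with message passing. Lahoti et al. (2025) evaluate Eq. 1 in linear time on acyclic graphs and use a quadratic-cost truncation in general. Graph random features (Reid et al., 2024) are equivariant only in distribution, and their cost grows with the walk length. We know of no earlier equivariant construction of almost-linear size for these kernels at all ranges, even at bounded degree.

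**Laplacian Solvers and Sparsifiers.** For trivial $\Gamma$, bounds like Theorem 3.1 are known from Spielman and Teng (2004), Peng and Spielman (2014) and Cohen et al. (2017). Our outer recursion follows the last two works. It uses the diagonal scaling of Ahmadinejad et al. (2019) and the partial symmetrization of Kyng et al. (2022). Reducing heat kernels to linear solves is due to Orecchia et al. (2012).

We adapt cycle toggling from Chu et al. (2018), and bounding importance by disjoint short paths from Koutis (2014). The closest symmetric results are the Cayley graph sparsifiers of Hsieh et al. (2026) and Basu et al. (2026). There the group acts freely, so one orbit of edges has only $O(n)$ members. Large stabilizers are the additional difficulty here.

**Symmetric Computation and Growth.** Equivariant wiring is the parameter-sharing model of Ravanbakhsh et al. (2017). It is also a linear version of symmetric circuits, where symmetry forces exponential size for the permanent (Dawar and Wilsenach, 2020). Our group-theoretic input is the finitary Trofimov theorem of Tessera and Tointon (2021), which rests on Breuillard, Green and Tao (2012).

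## 5 Conclusion and Limitations

Long-range nonnegative recurrences have exactly equivariant networks of almost-linear size on every graph. Pooling at intermediate scales makes this possible, and node-level and global states alone do not.

Our upper bounds concern the size of the network. The construction uses the automorphism group and a search over block systems, and we do not prove that it runs in polynomial time. The $o(1)$ in the exponent is not explicit. Signed recurrences remain open, as does a version of Proposition 3.2 with Weisfeiler–Leman color classes in place of orbits.

## A Deferred Proofs

We use two published results.

**Fact 1 (Tessera and Tointon, 2021, Theorem 2.3).** *For every $\nu\ge1$ there are integers $r_0,C_0\ge1$ with the following property. Let $Y$ be a connected, locally finite graph and $G\le\operatorname{Aut}(Y)$ a vertex-transitive group. Suppose the balls of $Y$ satisfy $|B(3r)|\le\nu|B(r)|$ for some integer $r\ge r_0$. Then $G$ has a normal subgroup whose orbits have diameter at most $C_0r$ in $Y$. Moreover, in the permutation group that $G$ induces on these orbits, every point stabilizer has order at most $C_0$.*

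The constants do not depend on the degree of $Y$.

**Fact 2 (Tropp, 2012).** *Let $B_i$ be real $n\times n$ matrices with $\sum B_iB_i^\top\preceq vI$ and $\sum B_i^\top B_i\preceq vI$. For independent uniform signs $\epsilon_i$,*

$$\Pr\Big(\Big\|\sum\epsilon_iB_i\Big\|\ge t\Big)\le2ne^{-t^2/(2v)}.$$

### A.1 Proof of Proposition 3.2

Put $p=1/\delta$, $\eta=\delta^2/2$ and $\nu=3^{1/\eta}$. Take $r_0,C_0$ from Fact 1 and let $C_1=C_0r_0$.

**The blocks.** Fix $v\in\Omega$. Among the subgroups $H\supseteq\Gamma_v$, choose one that maximizes the score

$$\frac{|Hv|}{(1+\operatorname{diam}Hv)^p}.$$

Let $\rho=\operatorname{diam}Hv$. The subgroup $\Gamma_v$ has score 1, so $1+\rho\le n^\delta$. Since $H\supseteq\Gamma_v$, the translates of $Hv$ partition $\Omega$. These are the blocks. By transitivity it suffices to prove the stated property at this $v$.

Write $|g|=d(v,gv)$. Then $|gh|\le|g|+|h|$, and the orbit of $v$ under a subgroup has diameter equal to the largest $|g|$ in that subgroup.

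**An auxiliary graph.** Let $F$ be as in the statement and put $\Gamma'=\langle F,H\rangle$. Define a simple graph $Y$ on the cosets $\Gamma'/F$ by joining $gF$ to $ghF$, for $g\in\Gamma'$ and $h\in H$, whenever they differ. It is connected, has at most $n$ vertices, and $\Gamma'$ acts transitively on it. If $gF$ is within distance $\ell$ of $F$, then $g\in F(HF)^\ell$. Hence

$$|g|\le1+\ell(1+\rho).\tag{3}$$

Some radius $r=3^ir_0$ with $0\le i\le\lfloor\log_\nu n\rfloor$ satisfies $|B(3r)|\le\nu|B(r)|$, since otherwise a ball would have more than $n$ vertices. This radius is at most $r_0n^\eta$.

Apply Fact 1 to the image of $\Gamma'$ in $\operatorname{Aut}(Y)$. Let $N\trianglelefteq\Gamma'$ be the kernel of the action on the resulting orbits. The orbits of $N$ have diameter at most $C_1n^\eta$ in $Y$. Also $[F:F\cap N]\le C_1$, because $F/(F\cap N)$ embeds in a point stabilizer of the induced group.

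**Using maximality.** The subgroup $NH$ contains $\Gamma_v$. By Eq. 3,

$$1+\operatorname{diam}(NHv)\le2+\rho+C_1n^\eta(1+\rho)\le3C_1n^\eta(1+\rho).$$

Its score is at most that of $H$, so $|NHv|\le(3C_1n^\eta)^p|Hv|$. The set $NHv$ is a union of blocks and contains $(F\cap N)v$. Thus $(F\cap N)v$ meets at most $(3C_1n^\eta)^p$ blocks. Finally, $Fv$ is a union of at most $C_1$ translates of this set. It meets $O(n^{\delta/2})\le n^\delta$ blocks. ∎

### A.2 Proof of Proposition 3.3

We first reduce the number of edge orbits, and then make each remaining orbit cheap.

Let $k=\lfloor\log_2n\rfloor+1$. An *orbital* is an orbit $O=\Gamma(u,v)$ of an ordered pair of distinct nodes. Define

$$T_O=\mathbb E_g\,e_{gu}e_{gv}^\top,\qquad \Delta_O[x]=\Delta_{uv}[x]=\mathbb E_g(x_{gu}-x_{gv})^2,\qquad c(O)=\min(|\Gamma u|,|\Gamma v|).$$

We call $c(O)$ the *cost* of $O$. An admissible $W$ is a diagonal matrix plus $\sum_Ow_OT_O$, with $0\le w_O\le n^{C+1}$. Its cost is the total cost of the orbitals with $w_O>0$, which is at most $n^2$.

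Put $\Delta(W)[x]=\sum_{u,v}W_{uv}(x_u-x_v)^2$, so that $\Delta(W)=\sum_Ow_O\Delta_O$. Then

$$U(W)=\tfrac12\Delta(W)+\operatorname{diag}\big(\mu-\tfrac12(W\mathbf1+W^\top\mathbf1)\big)\succeq\tfrac12\Delta(W).\tag{4}$$

View a pair $(u,v)$ as an edge $u^+v^-$ between two copies of $\mathcal V$. Let $S$ be a finite list of orbitals, possibly with repetitions. A *circuit* in $S$ is a closed walk of length $2k$ in this bipartite graph, with each step labeled by an item of $S$ containing it. We require that no item is used more than twice and that some item is used exactly once.

**Lemma A.1.** *Suppose the orbitals of $S$ lie inside an invariant set $\mathcal V'$.*

*(a) If their total cost exceeds $6k|\mathcal V'|$, then $S$ contains a circuit.*

*(b) Call an item $\alpha$-heavy if $\Delta_O\not\preceq\alpha\sum_{O'\in S}\Delta_{O'}$. The $\alpha$-heavy items have total cost at most $108k^2|\mathcal V'|/\alpha$.*

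*Proof.* (a) Form the bipartite multigraph with two copies of each node orbit in $\mathcal V'$ and one edge per item. Repeatedly delete vertices of degree less than $3k$. Each deleted edge costs at most the size of the orbit being deleted, so the deleted edges cost at most $6k|\mathcal V'|$ in total. A nonempty subgraph of minimum degree at least $3k$ remains.

From a fixed vertex of this subgraph there are at least $(2k)^k$ walks of length $k$ that repeat no edge. They have at least $(2k)^k/k!\ge2^k>n$ distinct edge sets. Lift one walk for each edge set to the nodes, always from the same starting node. This is possible because $\Gamma$ is transitive on each orbit. Two lifts end at the same node, and together they form a circuit.

(b) We may assume $\alpha<1$. Say that a sublist $S'$ *dominates* $O$ if $\Delta_O\preceq4k\sum_{O'\in S'}\Delta_{O'}$. An item used once in a circuit is dominated by the other items of that circuit. To see this, apply Cauchy–Schwarz along the remaining $2k-1$ steps and average over $\Gamma$.

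Color the heavy items independently and uniformly with $t=\lceil8k/\alpha\rceil\le9k/\alpha$ colors. Call a heavy item *lonely* if the other items of its color do not dominate it.

Fix the colors of all heavy items except $O$. Fewer than $t/2$ color classes dominate $O$, since otherwise summing their inequalities would show that $O$ is not heavy. So $O$ is lonely with probability at least $1/2$.

The lonely items of one color contain no circuit, so they cost at most $6k|\mathcal V'|$ by (a). Taking expectations, the heavy items cost at most $12kt|\mathcal V'|$. ∎

**Lemma A.2.** *Under the hypotheses of Proposition 3.3, there is an admissible $W'$ of cost at most $k^{18}n$ with $\|W-W'\|_{U(W)}\le1/2$. Its nonzero orbital weights are at least $n^{-C-3}$.*

*Proof.* We describe one round, applied to an admissible matrix of cost $c>k^{18}n$ with $U:=U(W)\succeq\frac12n^{-C}I$.

**Finding circuits.** Delete the orbitals of weight less than $n^{-C-3}$. Since $\|T_O\|\le1$, this changes the matrix by at most $2/n$ in $\|\cdot\|_U$. Split the remaining orbitals into $O(k^2)$ classes, so that weights and costs each vary by a factor of at most 2 within a class.

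Let $\alpha=k^{-13}$. In each class, set aside the $\alpha$-heavy orbitals. Among the others, choose a maximal family of circuits with pairwise disjoint sets of orbitals, and set aside the unused orbitals. By Lemma A.1, the total cost set aside is $O(k^{17}n)\le c/2$. By Eq. 4, every orbital on a chosen circuit satisfies $w_O\Delta_O\preceq4\alpha U$.

**Toggling.** For a circuit $Z$ with consecutive labels $O_1,\dots,O_{2k}$, write

$$F_Z=\sum_i(-1)^iT_{O_i}=\sum_O\chi_OT_O,\qquad \theta_Z=\min_{\chi_O\ne0}\frac{w_O}{|\chi_O|}.$$

Some $\chi_O$ is nonzero, because some orbital is used once. All row and column sums of $F_Z$ vanish, because consecutive steps have opposite signs. Add $\epsilon_Z\theta_ZF_Z$ for every chosen circuit, with independent uniform signs. The matrix remains admissible and gains no new orbital.

For each $Z$, fix a sign that removes an orbital. That orbital accounts for at least a $1/(4k)$ fraction of the cost of $Z$. By symmetry, with probability at least $1/2$ the circuits receiving their fixed sign carry at least half the total circuit cost. In that event the round lowers the cost by at least $c/(16k)$.

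**The error.** Let $(u_i,v_i)$ be the steps of $Z$. The sum $\sum_i(-1)^ix_{u_i}y_{v_i}$ does not change if constants are subtracted from $x$ and $y$. Subtract their values at one node of the walk. On the walk, $|x|$ is then at most $\big(2k\sum_i(x_{u_i}-x_{v_i})^2\big)^{1/2}$, and likewise for $y$.

Put $\Delta_Z=\sum_{O\in Z}w_O\Delta_O$, and note that $\theta_Z\sum_i\Delta_{O_i}\preceq4\Delta_Z$. Averaging over $\Gamma$ and using Cauchy–Schwarz gives

$$|x^\top\theta_ZF_Zy|\le16k^2\sqrt{\Delta_Z[x]\,\Delta_Z[y]}.$$

Let $B_Z=U^{-1/2}\theta_ZF_ZU^{-1/2}$ and $G_Z=U^{-1/2}\Delta_ZU^{-1/2}$. Then $B_Z=G_Z^{1/2}X_ZG_Z^{1/2}$ for some $X_Z$ with $\|X_Z\|\le16k^2$. Moreover $\|G_Z\|\le8k\alpha$ and $\sum_ZG_Z\preceq2I$. Hence Fact 2 applies with $v=4096k^5\alpha$, and

$$\Pr\Big(\Big\|\sum_Z\epsilon_ZB_Z\Big\|\ge k^{-3}\Big)\le2ne^{-k^2/8192}<\tfrac12.$$

Some choice of signs therefore achieves the cost reduction with total error at most $2k^{-3}$ in $\|\cdot\|_U$.

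**Iterating.** After $O(k^2)$ rounds the cost is at most $k^{18}n$. Delete small weights once more. Each round changes $U$ by a factor within $1\pm2k^{-3}$. The accumulated error relative to the original $U$ is thus at most $(1+2k^{-3})^{O(k^2)}-1\le1/2$. The same bound maintains $U\succeq\frac12n^{-C}I$ throughout. ∎

We now prove the proposition. Let $W'$ be given by Lemma A.2, with weights $w_O$. For each of its orbitals, call the end in the larger node orbit the *pooled end*, breaking ties arbitrarily. Write $v$ for that end of a representative pair and $u$ for the other, so that $c(O)=|\Gamma u|$. Group the orbitals by the orbit $\Omega=\Gamma v$ and by dyadic weight range. Each $\Omega$ has $O(k)$ groups.

**A metric for each group.** For a group $S$, put $\bar\Delta=|S|^{-1}\sum_{O\in S}\Delta_O$ and $\kappa=900k^2$. On $\Omega$ define

$$d(v,v')=\inf\{s\ge0:\Delta_{vv'}\preceq s^2\kappa\bar\Delta\}.$$

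By Minkowski's inequality this is an invariant metric, possibly with infinite values. Call $O\in S$ *short* if $\operatorname{diam}(\Gamma_uv)\le1$.

At least half of $S$ is short. Indeed, for each other $O$ choose $f\in\Gamma_u$ with $d(v,fv)>1$, and put $O^*=\Gamma(v,fv)$. The walk from $v$ through $u$ to $fv$ gives $\Delta_{O^*}\preceq4\Delta_O$. Hence $\sum\Delta_{O^*}\preceq4|S|\bar\Delta$. Every item in the list of the $O^*$ is therefore $\kappa/(4|S|)$-heavy, and each costs $|\Omega|$. Lemma A.1(b), with $\mathcal V'=\Omega$, bounds their number by $432k^2|S|/\kappa<|S|/2$.

**Pooling.** Apply Proposition 3.2 to $(\Omega,d)$ with exponent $\delta/3$. Let $\Pi$ average over its blocks, and assign $\Pi$ to the short orbitals. For each of them define

$$\Sigma_O[y]=\mathbb E_g\big(y_{gv}-(\Pi y)_{gv}\big)^2.$$

Jensen's inequality and the diameter bound give $\Sigma_O\preceq n^{2\delta/3}\kappa\bar\Delta$. Therefore

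$$\sum_{O\text{ short}}w_O\Sigma_O\preceq2\kappa n^{2\delta/3}\sum_{O\in S}w_O\Delta_O.$$

Remove the short orbitals and repeat with the rest of $S$. This ends after $O(k)$ rounds. Summing over rounds and groups gives

$$\sum_Ow_O\Sigma_O\preceq O(k^3n^{2\delta/3})\,\Delta(W').\tag{5}$$

Obtain $W^\circ$ from $W'$ by replacing $T_O$ with $\hat T_O=T_O\Pi$ if the pooled end is second, and with $\hat T_O=\Pi T_O$ if it is first. The marginal of $T_O$ on $\Omega$ is uniform, so row and column sums are unchanged. Thus $W^\circ$ is admissible.

**Size.** Give each block one unit that averages its inputs and one that broadcasts to its outputs. There are $O(k^2)$ partitions per node orbit, so this takes $O(k^2n)$ wires.

For an orbital $O$, the node $u$ is joined to the blocks that meet $\Gamma_uv$, and these wires are repeated over $\Gamma u$. The subgroup $\Gamma_u$ has index at most $n$, so Proposition 3.2 bounds their number by $c(O)n^{\delta/3}$. The diagonal takes at most $n$ more wires. The total is $O(k^{18}n^{1+\delta/3})\le n^{1+\delta}$. The network is equivariant, and reversing its wires computes the transpose.

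**Lower bound on $U(W^\circ)$.** Splitting into block means and deviations gives

$$\Delta(\hat T_O)[y]=\mathbb E_g\big(y_{gu}-(\Pi y)_{gv}\big)^2+\Sigma_O[y]\ge\tfrac12\Delta_O[y].$$

By Eq. 4, $U(W^\circ)\succeq\frac12U(W')\succeq\frac14U(W)$.

**Error.** Suppose the pooled end is second. The other case is the transpose. Since $\Pi x$ is orthogonal to $y-\Pi y$ on $\Omega$,

$$x^\top(T_O-\hat T_O)y=\mathbb E_g\big(x_{gu}-(\Pi x)_{gv}\big)\big(y_{gv}-(\Pi y)_{gv}\big).$$

Its absolute value is at most $2\sqrt{(\Delta_O+\Sigma_O)[x]\,(\Delta_O+\Sigma_O)[y]}$. Sum with weights $w_O$, and use Cauchy–Schwarz, Eq. 5 and $\Delta(W')\preceq3U(W)$. This gives $\|W'-W^\circ\|_{U(W)}=O(k^3n^{2\delta/3})$. Hence $\|W-W^\circ\|_{U(W)}\le n^\delta$. ∎

### A.3 Proof of Theorem 3.1

**Iterative refinement.** Suppose $G\succ0$ and

$$\|G^{1/2}(I-ZM)G^{-1/2}\|\le1-1/\kappa,\tag{6}$$

where $\kappa$ and the norms of $M^{\pm1}$ and $G^{\pm1}$ are polynomially bounded. If $\tilde Z$ is within a sufficiently small inverse polynomial of $Z$, then Eq. 6 holds for $\tilde Z$ with $2\kappa$ in place of $\kappa$.

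Starting from zero, $r$ steps of $h\leftarrow h+\tilde Z(x-Mh)$ compute $(I-(I-\tilde ZM)^r)M^{-1}x$. So $O(\kappa\log(n/\varepsilon))$ copies of the networks for $\tilde Z$ and $M$ compute $M^{-1}$ within $\varepsilon$. This preserves equivariance, and the accuracy required of $\tilde Z$ does not depend on $\varepsilon$.

**Scaling.** The vectors $a=R\mathbf1$ and $b=R^\top\mathbf1$ are invariant, with entries in $[1,n^{C+1}]$. Put

$$\mu=a\odot b,\qquad D=\operatorname{diag}(\mu),\qquad W=\operatorname{diag}(b)\,\bar A\operatorname{diag}(a).$$

Then $W\mathbf1=\mu-b$ and $W^\top\mathbf1=\mu-a$. Thus $W$ is admissible, and $U(W)\succeq I$ by Eq. 4. Also $R=\operatorname{diag}(a)(D-W)^{-1}\operatorname{diag}(b)$. It suffices to invert $I-P_0$, where $P_0=D^{-1/2}WD^{-1/2}$.

Call $P$ *normalized* if $D^{1/2}PD^{1/2}$ is admissible. Equivalently, $P$ is nonnegative and invariant, with $P\sqrt\mu\le\sqrt\mu$ and $P^\top\sqrt\mu\le\sqrt\mu$. Such matrices have norm at most 1 by the Schur test. They are closed under products, transposes and convex combinations.

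For normalized $P$, write $\mathcal U(P)=I-\frac12(P+P^\top)$, and let $\gamma(P)$ be its least eigenvalue. With $C'=2C+2$ we have $\gamma(P_0)\ge n^{-C'}$.

**The chain.** Set

$$t=32\lceil n^{\delta/2}\rceil,\qquad J=\lceil2C'/\delta\rceil,\qquad K=n^{\delta/(10J)},\qquad\beta=8K.$$

Given a normalized $P_j$ with $\gamma(P_j)\ge n^{-C'}$, let $\bar P=(I+P_j)/2$ and $Q=\bar P^t$. Since $\|P_j\|\le1$,

$$\|\bar Px\|^2\le\|x\|^2-\tfrac12\mathcal U(P_j)[x].$$

Hence $\|\bar P\|\le e^{-\gamma(P_j)/4}$ and $\gamma(Q)\ge\min(t\gamma(P_j)/8,\,1/2)$.

Apply Proposition 3.3 to $D^{1/2}QD^{1/2}$, with constants $C'$ and $\delta/(10J)$. This gives a normalized $Q^\circ$ such that $Q^\circ$ and its transpose have equivariant networks of size $O(nK)$ and bounded depth. With $G=\mathcal U(Q^\circ)$,

$$\tfrac14\mathcal U(Q)\preceq G\preceq(K+1)\,\mathcal U(Q),\qquad\|Q-Q^\circ\|_G\le4K.$$

Define

$$P_{j+1}=\frac{\frac\beta2(Q^\circ+Q^{\circ\top})+Q^\circ}{\beta+1}.$$

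This matrix is normalized, has a network of size $O(nK)$, and satisfies $\mathcal U(P_{j+1})=G$. Thus $\gamma(P_{j+1})\ge\min(n^{\delta/2}\gamma(P_j),\,1/8)$, and $\gamma(P_J)\ge1/8$. A Neumann series of $O(\log n)$ terms in $(I+P_J)/2$ then inverts $I-P_J$ to any fixed inverse-polynomial accuracy.

**From level $j+1$ to level $j$.** Put

$$M'=\beta G+I-Q^\circ=(\beta+1)(I-P_{j+1}),\qquad M=\beta G+I-Q.$$

We use the fact that $\frac12(X+X^\top)\succeq\lambda G$, with $\lambda>0$, implies $\|G^{1/2}X^{-1}G^{1/2}\|\le1/\lambda$.

1. The symmetric part of $M'$ is $(\beta+1)G$, and $I-M'^{-1}M=M'^{-1}(Q-Q^\circ)$. The norm in Eq. 6 is therefore at most $4K/(\beta+1)<1/2$. So $O(\log n)$ solves at level $j+1$ invert $M$.
2. The symmetric part of $M$ is at least $(\beta+\frac1{K+1})G$, and $I-M^{-1}(I-Q)=\beta M^{-1}G$. So Eq. 6 holds for the system $I-Q$, with $Z=M^{-1}$ and $\kappa=\beta(K+1)+1$. Thus $O(K^2\log n)$ solves with $M$ invert $I-Q$.
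3. By Eq. 2, $(I-P_j)^{-1}=\frac12\big(\sum_{i<t}\bar P^i\big)(I-Q)^{-1}$.

All the norms needed for refinement are polynomially bounded, so one fixed inverse-polynomial accuracy suffices at every level. The dense matrix $Q$ is always applied as $t$ copies of $\bar P$.

**Size and depth.** The size $s_j$ of the solver at level $j$ satisfies

$$s_j\le O(K^2\log^2n)\big(s_{j+1}+tK(m+n)\big),\qquad s_J=O(nK\log n).$$

Since $J$ is constant, $s_0\le(m+n)\,tK^{2J+1}(\log n)^{O(1)}\le(m+n)n^{4\delta/5+o(1)}$. The depth satisfies the same recursion without the factor $K(m+n)$, starting from $O(\log n)$.

A last refinement reaches error $\varepsilon$ for $R$, at the price of a factor $O(\log(n/\varepsilon))$. For large $n$ this gives the stated bounds. ∎

### A.4 Proof of Corollary 3.4

For $\lambda\in[0,2]$ put $x=\lambda+\sigma$. The Poisson formula for the half-plane gives

$$\phi(\lambda)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\phi(-\sigma+iy)\,\frac{x}{x^2+y^2}\,dy.$$

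Discarding $|y|>8/\sigma^2$ changes this by at most $\sigma/4$. For each remaining $y$, take the least $j\ge0$ with $s_j:=2^j\sigma\ge|y|$. Then $j=O(\log n)$. With $\rho_j=s_j/(x+s_j)$,

$$\frac{x}{x^2+y^2}=\frac{\rho_j(1-\rho_j)}{s_jq},\qquad q=(1-\rho_j)^2+(y/s_j)^2\rho_j^2.$$

We have $1/5\le q\le1$, because $|y|\ge s_j/2$ when $j\ge1$, and $\rho_0\le1/2$ when $j=0$.

Truncate $1/q=\sum_i(1-q)^i$ after $O(\log n)$ terms and integrate over $y$. This approximates $\phi$ within $\sigma/2$ by a sum $\sum c_{ij}\rho_j^i$ with $i,j=O(\log n)$. The coefficients of $1-q$ have absolute sum at most 4, so the $c_{ij}$ are polynomially bounded, uniformly in $\phi$.

The matrix $\rho_j(L)$ has norm at most 1. It is a multiple of Eq. 1 for $\bar A=(I-L)/(1+\sigma+s_j)$, whose $R$ has entries at most $n^{C+1}$. Apply Theorem 3.1 with exponent $\delta/2$ and a sufficiently small inverse-polynomial error. For each $j$, compose $O(\log n)$ copies to obtain the powers $\rho_j(L)^i$. The last layer combines them with weights $c_{ij}$. ∎

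### A.5 Proof of Theorem 3.5

For $s\ge3$, put $q=2^s$, $r=sq$, $T=300rq$ and $\tau=800r^2$. Take the graph $\mathrm{PX}(T,s)$, which has $n=300sq^3\ge\tau$ nodes. Let $\Gamma$ be generated by its bit flips and rotations. We show that the cost is at least $nq$, which is $\Omega(n^{4/3}/\log^{1/3}n)$. Suppose it is smaller.

**The local part has short range.** Write the computed matrix as $M_{\rm loc}+M_{\rm glob}$, where $M_{\rm loc}$ collects the paths that avoid global units. Splitting every other path at its first global unit gives $\operatorname{rank}M_{\rm glob}\le d<q$.

Every orbit of wires among node units has at least $n$ members, so there are fewer than $q$ such orbits. A wire between disjoint windows has an orbit of size $Tq^2=nq$, so no such wire exists. A directed path uses each wire orbit at most once, since otherwise iterating a group element would produce a directed cycle. Hence $M_{\rm loc}$ joins only positions within cyclic distance $r$.

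**Passing to frequencies.** Consider the functions that depend only on the position $i$. They are exactly the functions fixed by all bit flips, so $M_{\rm loc}$ preserves them. It acts on them as a circulant matrix, whose symbol $f$ is a trigonometric polynomial of degree at most $r$. The target kernel has symbol

$$\phi(\theta)=\frac1{1+\tau(1-\cos\theta)}.$$

On this subspace, the difference of the two circulants is within $1/5$ of a matrix of rank less than $q$. Therefore $|f-\phi|\le1/5$ at all but fewer than $q$ of the frequencies $2\pi j/T$. Call these frequencies *good*. Put $a=1/(20r)$. Every closed arc of length $a/2$ contains at least $q$ frequencies, and hence a good one.

Bernstein's inequality gives $\|f'\|_\infty\le r\|f\|_\infty$. Comparing a maximizer of $|f|$ with a nearby good frequency yields $\frac{39}{40}\|f\|_\infty\le\frac65$, so $\|f\|_\infty<1.24$.

Now take good frequencies $\theta_1\in[0,a/2]$ and $\theta_2\in[3a,3.5a]$. Since $\tau=2/a^2$, we have $\phi(\theta_1)\ge0.8$ and $\phi(\theta_2)\le0.11$. So $|f(\theta_1)-f(\theta_2)|\ge0.29$. Bernstein's inequality bounds the same difference by $3.5ar\cdot1.24<0.22$, a contradiction. ∎

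### A.6 Proof of Proposition 3.6

Every orbit of the rotation group has size 1 or $n$. The paths through fixed units contribute a multiple of the all-ones matrix. Indeed, split each such path at its first fixed unit. The resulting input functional and output vector are both invariant, and hence constant.

The other paths use only wire orbits of size $n$. With fewer than $n(n-1)/2$ wires there are fewer than $(n-1)/2$ such orbits. For a fixed wiring, the computed matrix is therefore a polynomial function of fewer than $(n+1)/2$ real parameters.

There are countably many wirings, and the spectral filters of the cycle form a space of dimension $(n+1)/2$. The filters computed with fewer than $n(n-1)/2$ wires thus have measure zero. ∎
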